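# Mind the Level: A Short Proof of Corrected Variance-Based Regret Bounds for Constrained Encouragement Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who learns whom to encourage under a fairness constraint must estimate the constraint along with the objective. The main statistical theorem of Zhou (2023) bounds the regret and constraint violation of a two-stage procedure by the variances of score differences between near-optimal policies. We show that the theorem is false as printed: in a model with two policies and one binding constraint, no procedure attains both bounds. We then give a short proof of a corrected theorem for the same procedure. The printed rates hold, down to a critical-radius floor, relative to a constraint target displaced by the sampling error at the optimal policy. The correction also requires strict feasibility and a change to the near-optimal set, and we show that none of these changes can simply be omitted. The proof uses one concentration lemma and a direct comparison of empirical and population constraints.

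## 1. Introduction

Agencies that send reminders or recommendations often limit how unequally the resulting treatment is distributed across groups. A policy learned from data can then fail in two ways: it can forgo attainable value, or it can exceed the disparity limit. Worst-case bounds on these errors depend on the noisiest policy in the class. Variance-based bounds are attractive because they depend only on policies that are plausible solutions.

Zhou (2023, Section 5.2, "Variance-based oracle policy regret") states such bounds for a two-stage constrained procedure. They involve the variance of a *difference* between the scores of two near-optimal policies. This suits the objective, since an error shared by all policies leaves their ranking unchanged. A constraint is compared with a fixed number, however, so a shared error in its *level* does not cancel.

**Example 1 (Reminders under a disparity cap).** A reminder raises enrollment in one group only, and the agency chooses what fraction of all clients to remind. Value and disparity both increase with this fraction, so the best fraction meets the cap exactly. Near-optimal policies are almost identical, and their score differences have almost no variance. Yet the agency cannot locate the cap more accurately than it can estimate the response to the reminder.

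Section 4 turns this example into a counterexample, so the printed theorem cannot be proved at full strength. Section 5 proves what we can establish in its place. Near the optimum, each empirical constraint equals its population counterpart plus a single random number, up to an error of the printed order. The procedure therefore solves a population problem with a shifted target at that order of accuracy. We also give conditions under which each printed inequality holds separately at the nominal target.

This observation shortens the analysis. The original argument applies a generalization theorem for the optimization oracle twice, passes among several empirical and population policy sets, and compares three saddle points to handle estimated nuisances. We use one deterministic policy set, no generalization theorem for the oracle, and no perturbation analysis of saddle points. The probabilistic tools that we cite are standard inequalities, stated in Appendix B.1.

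## 2. Related Work

**Variance-based policy learning.** The procedure and the form of the rates are due to Zhou (2023). That paper adapts the out-of-sample regularization of Demirer et al. (2019) and uses the oracle of Agarwal et al. (2018). Demirer et al. have no population constraint to estimate, so the obstruction in Section 4 does not arise for them. Placing an estimator in a near-optimal set with a coarse bound, then using the variance of that set, is the localization method of Koltchinskii (2006). Our concentration lemma follows the argument of van der Vaart and Wellner (2011).

**Optimization with estimated constraints.** The first-order effect of constraint error at the optimum is classical in stochastic programming (Shapiro 1991). The closest finite-sample analysis we know is that of Oliveira and Thompson (2017). They localize convex programs in $\mathbb R^d$ using variances both at individual points and of differences. Our shifted target expresses this effect in the policy-learning setting, with estimated nuisances. Mixing with a strictly feasible policy is also a standard device; see Rigollet and Tong (2011).

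**Limits of learning under constraints.** Sun (2021) proves that uniform asymptotic feasibility and optimality can be incompatible. Zeng et al. (2024) identify a minimax cost of estimating thresholds in fair classification. Our counterexample is in the same spirit. It concerns almost every fixed distribution in a family, as in Le Cam's (1953) treatment of superefficiency, and its proof uses the maximized-likelihood sum of Shtarkov (1987).

## 3. Constrained encouragement model and assumptions

An observation $O=(X,A,R,T,Y)$ records covariates, group, recommendation, treatment and outcome. Let $\Pi$ be a policy class and let $Q\in\mathcal P(\Pi)$ be a randomized policy. For nuisance functions $\eta\in\mathcal F_\eta$, write $f_0(Q,\eta)$ for the doubly robust value score and $f_1(Q,\eta),\dots,f_K(Q,\eta)$ for the constraint scores. Each is a function of $O$, obtained by averaging over $\pi\sim Q$. At the true nuisance $\eta_0\in\mathcal F_\eta$, set
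$$
\Delta_k(Q)=\mathbb E[f_k(Q,\eta_0)],\qquad V=\Delta_0,\qquad \Delta=(\Delta_1,\dots,\Delta_K).
$$
Let $V^\star(c)=\sup\{V(Q):\Delta(Q)\le c\}$, and let $Q^\star$ attain $V^\star(d)$ at the nominal target $d$. Vector inequalities, and the addition of a scalar to a vector, are coordinatewise. Suprema are assumed measurable.

**The two-stage procedure.** Split an i.i.d. sample into halves $\mathcal D_1,\mathcal D_2$ of size $n$, with empirical means $\mathbb E_1,\mathbb E_2$. Write $\hat\Delta_{jk}(Q)=\mathbb E_j[f_k(Q,\hat\eta_j)]$, $\hat V_j=\hat\Delta_{j0}$ and $\hat\Delta_j=(\hat\Delta_{jk})_{k\in[K]}$. Algorithm 1 of Zhou (2023) is as follows.

1. Compute $\hat Q_1$ by maximizing $\hat V_1(Q)$ subject to $\hat\Delta_1(Q)\le d$.
2. Set $\hat I_1=\{k\in[K]:\hat\Delta_{1k}(\hat Q_1)\ge d_k-\epsilon_n\}$ and $\hat d=d-\gamma$, for a slack vector $\gamma\ge0$.
3. Compute $\hat Q_2$ by maximizing $\hat V_2(Q)$ subject to
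$$
\hat\Delta_2(Q)\le\hat d,\qquad
\hat\Delta_{2k}(Q)\le\hat\Delta_{2k}(\hat Q_1)+\epsilon_n\ \ (k\in\hat I_1),\qquad
\hat V_2(Q)\ge\hat V_2(\hat Q_1)-\epsilon_n. \tag{1}
$$

The original slack $\gamma_k$ is a multiple of $\hat\sigma_k$, the sample standard deviation of $f_k(\hat Q_1,\hat\eta_1)$ on $\mathcal D_1$. We allow any data-dependent slack that satisfies Assumption 4 below.

**Complexity and variance.** Let $H(v,\mathcal F)$ be the logarithm of the empirical $L_2$ covering number at scale $v$, maximized over samples of size $n$, as in Demirer et al. (2019). Because $H$ is nonincreasing in $v$, the entropy integral satisfies
$$
\kappa(s,\mathcal F)
:=\inf_{0\le\alpha\le s}\Big\{4\alpha+10\int_\alpha^s\sqrt{H(v,\mathcal F)/n}\,dv\Big\}
=\int_0^s\min\Big\{4,\,10\sqrt{H(v,\mathcal F)/n}\Big\}\,dv.
$$
Fix $\delta\in(0,1/2]$ and put $L=\log(28(K+1)/\delta)$. For $k=0,\dots,K$, define
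$$
\mathcal F_k=\{f_k(\pi,\eta):\pi\in\Pi,\ \eta\in\mathcal F_\eta\},\qquad
\varphi_k(s)=\kappa(s,\operatorname{conv}\mathcal F_k)+s\sqrt{L/n}.
$$
Each $\varphi_k$ is increasing, concave and zero at zero. Hence it is subadditive, and there is a unique *critical radius* $\rho_k>0$ with $\varphi_k(\rho_k)=\rho_k^2$. Moreover $\rho_k^2\ge L/n$, and $\varphi_k(s)\le s^2$ for $s\ge\rho_k$.

For a radius $\tilde\epsilon$, define the near-optimal slice and its variances:
$$
\begin{aligned}
\mathcal S&=\{Q:V(Q^\star)-V(Q)\le\tilde\epsilon,\ \Delta(Q)\le d+\tilde\epsilon\},\\
\bar\sigma_k^2&=\sup_{Q,Q'\in\mathcal S}\operatorname{Var}\big(f_k(Q,\eta_0)-f_k(Q',\eta_0)\big).
\end{aligned}
$$

**Key assumptions.** Let $\|\eta-\eta_0\|$ be the largest $L_2$ error among the nuisance components.

**Assumption 1 (Bounded orthogonal scores).** For some $M\ge1$ and all $k,\pi,\eta$, we have $|f_k(\pi,\eta)|\le M$ and
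$$
\|f_k(\pi,\eta)-f_k(\pi,\eta_0)\|_{L_2}\le M\|\eta-\eta_0\|,\qquad
\big|\mathbb E[f_k(\pi,\eta)-f_k(\pi,\eta_0)]\big|\le M\|\eta-\eta_0\|^2.
$$

These bounds pass to randomized policies by averaging. Appendix A.1 verifies them for the value and take-up scores.

**Assumption 2 (Nuisance error).** With probability at least $1-\delta/2$, both $\hat\eta_1$ and $\hat\eta_2$ lie in $\mathcal N=\{\eta\in\mathcal F_\eta:\|\eta-\eta_0\|\le\chi\}$.

The nuisances may be fitted on the same observations as the policies.

**Assumption 3 (Strict feasibility).** Some $Q^\circ$ satisfies $\Delta(Q^\circ)\le d-\beta$, where $0<\beta\le1$.

Define the *infeasibility* of a policy in a program as the largest amount by which it breaks a constraint, or zero if it is feasible.

**Assumption 4 (Optimization and tuning).** In each stage, the output's infeasibility exceeds that of any policy by at most $\nu$. Its objective is at least that of any feasible policy minus $\nu$. For a sufficiently large $C_0=C_0(M)$,
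$$
\frac{C_0}{\beta}\big(\bar\epsilon_n+\|\gamma\|_\infty+\nu\big)\le\epsilon_n\le1,
\qquad\text{where }\ \bar\epsilon_n=\max_{0\le k\le K}\kappa(1,\mathcal F_k)+\sqrt{L/n}.
$$

The tolerance $\nu$ is computational and can be made arbitrarily small (Appendix A.1). The original choice of radius is $\epsilon_n=\Theta\big(\kappa(r,\mathcal F_0)+r\sqrt{\log(1/\delta)/n}\big)$, with $r=\sup_Q\|f_0(Q,\eta_0)\|_{L_2}$. For fixed $r>0$ and $K$, this choice satisfies Assumption 4 with a large constant and large $n$, provided that it tends to zero and that the constraint entropy integrals, the slack and $\nu$ are of no larger order. The original proof likewise uses a single $\epsilon_n$ for all scores and both samples.

## 4. Diagnosis: can variances of differences control both errors?

In our notation, the printed theorem asserts that for $\tilde\epsilon=O(\epsilon_n+\chi^2)$, with probability at least $1-\delta$,
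$$
V(Q^\star)-V(\hat Q_2)=O\big(\varphi_0(\bar\sigma_0)+\chi^2\big),\qquad
\big(\Delta_k(\hat Q_2)-d_k\big)_+=O\big(\varphi_k(\bar\sigma_k)+\chi^2\big). \tag{2}
$$
Its slice has the additional restrictions
$$
\Delta_k(Q)-\Delta_k(Q^\star)\le\tilde\epsilon\qquad(k\in\hat I_1). \tag{3}
$$
These can only reduce the right-hand sides of (2), so it suffices to refute (2) without them.

**A two-policy model.** There are no covariates, and $A\in\{a,b\}$ and $R$ are independent fair coins. The take-up probability is $1/4+\theta$ for encouraged members of group $a$, and $1/4$ in the other three cells, where $\theta\in[1/4,1/2]$. Outcomes are $Y(t)=t$. Consistency, exclusion, randomization, unconfoundedness and overlap all hold.

Let $\Pi$ consist of encouraging nobody and encouraging everybody. A randomized policy is then an encouragement probability $q\in[0,1]$. Cap the take-up disparity between groups $a$ and $b$ at $d=1/8$. We have
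$$
\Delta(q)=\theta q,\qquad V(q)=\frac14+\frac{\theta q}{2},\qquad q^\star=\frac1{8\theta}.
$$
The policy $q=0$ is strictly feasible. We use the known recommendation and outcome models, and estimate take-up by cell frequencies.

**Proposition 1 (The printed bounds are unattainable).** In this model:

1. For fixed $\delta$ and the original choice of $\epsilon_n$, both right-hand sides of (2) are $O(\sqrt{\log n}/n)$.
2. Let $\hat q_n$ be any possibly randomized procedure based on $2n$ observations, and let $t_n=o(n^{-1/2})$. For Lebesgue-almost every $\theta$,
$$
\liminf_{n\to\infty}P_\theta\Big(V(q^\star)-V(\hat q_n)\le t_n,\ \ \Delta(\hat q_n)-d\le t_n\Big)=0.
$$

Taking $t_n=n^{-3/4}$ refutes (2), even if its hidden constants depend on the distribution. No change of slack, sample split or solver can restore it.

The missing quantity enters the original proof in two places. Its first step places $Q^\star$ in the tightened empirical feasible set, although a binding constraint has its empirical value above $d$ about half the time. Its last step applies a bound on score differences to the level of a constraint.

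## 5. Policy Optimization at a Shifted Target

Define
$$
\mathcal E_k=\varphi_k(\bar\sigma_k)+\chi^2+\rho_k^2,\qquad
\ell_k=\sigma_k^\star\sqrt{2L/n},\qquad
(\sigma_k^\star)^2=\operatorname{Var}f_k(Q^\star,\eta_0).
$$
The quantity $\mathcal E_k$ is the printed rate with a floor of $\rho_k^2$. If $\max\{\bar\sigma_k,\chi\}\ge\rho_k$, it is at most twice $\varphi_k(\bar\sigma_k)+\chi^2$. The quantity $\ell_k$ is the error of a single sample mean and involves no entropy. From now on, $C$ denotes constants depending only on $M$ and $\beta$.

**Theorem 1 (Variance-based regret at a shifted target).** Suppose Assumptions 1–4 hold, and take $\tilde\epsilon=C(\epsilon_n+\chi^2)$. With probability at least $1-\delta$, there is a data-dependent target $d^\dagger\ge d-\beta$ such that, for every $k\in[K]$,
$$
V^\star(d^\dagger)-V(\hat Q_2)\le C\mathcal E_0+\nu,\qquad
\Delta_k(\hat Q_2)-d_k^\dagger\le C\mathcal E_k+\nu, \tag{4}
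$$
and
$$
|d_k^\dagger-\hat d_k|\le\ell_k+C\mathcal E_k. \tag{5}
$$

Thus the variances of differences govern how close the policy is to the value–disparity frontier. The variance at the optimum governs where along that frontier it lands.

**Corollary 1 (Bounds at the nominal target).** On the same event, for every $k\in[K]$,
$$
\begin{aligned}
V(Q^\star)-V(\hat Q_2)&\le C\mathcal E_0+\nu+\frac{2M}{\beta}\max_{i\in[K]}\big(\gamma_i+\ell_i+C\mathcal E_i\big),\\
\Delta_k(\hat Q_2)-d_k&\le C\mathcal E_k+\nu+\ell_k-\gamma_k.
\end{aligned}
$$
The additional terms disappear in the following cases.

1. If the strictly feasible policy $Q^\circ$ is itself optimal, then $V(Q^\star)-V(\hat Q_2)\le C\mathcal E_0+\nu$.
2. If $\gamma_k\ge\hat\sigma_k\sqrt{2L/n}$, then $\big(\Delta_k(\hat Q_2)-d_k\big)_+\le C\mathcal E_k+\nu$.

The second case covers the original variance-based slack with a large enough multiplier. It removes the level error from the violation bound and leaves it in the regret bound.

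**Comparison with the printed statement.** Beyond making the regularity and tuning conditions explicit, Theorem 1 makes four changes.

- *The target moves.* In the model of Section 4, $\mathcal E_k=O(\log n/n)$. By Proposition 1, the shift cannot be $o(n^{-1/2})$ throughout that model.
- *Strict feasibility is assumed.* Without it, the procedure can have constant regret.
- *The restrictions (3) are removed.* This leaves the slice unchanged whenever the constraints in $\hat I_1$ bind at $Q^\star$. In general they cannot be retained.
- *The floor $\rho_k^2$ is included.* It matters only when both $\bar\sigma_k$ and $\chi$ are below $\rho_k$. It cannot be deleted, although we do not claim that it is the smallest possible floor.

Appendix A.2 gives examples for the last three points. The examples for the last two concern constants that are uniform over distributions, as ours are.

## 6. Conclusion

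When a binding fairness constraint is estimated, its level carries an error that no comparison between policies removes. Separating this error corrects the variance-based guarantee and reduces its proof to a direct comparison of two programs. For a planner, the slack determines whether the remaining error is borne as lost value or as excess disparity.

---

**Appendix contents.**

- Appendix A: Additional Discussion (checking the assumptions; examples for the remaining changes)
- Appendix B: Proofs (standard inequalities; concentration lemma; counterexample; main theorem and corollary; proof of the lemma)

## A. Additional Discussion

### A.1. Checking the assumptions

**Doubly robust scores.** The value and take-up scores have the form
$$
f(\pi,\eta)=m(A)\sum_{r\in\{0,1\}}\pi_r\Big\{h_r+\frac{\mathbb I\{R=r\}}{e_r}(W-h_r)\Big\}.
$$
Here $e_r$ is the recommendation propensity, and $\pi_r,h_r,e_r$ are functions of $(X,A)$. Write $p_{t\mid r}$ for the take-up model and $\mu_t$ for the outcome model.

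- For value, $W=Y$, $h_r=\sum_t\mu_tp_{t\mid r}$ and $m=1$.
- For take-up disparity, $W=T$, $h_r=p_{1\mid r}$ and $m(A)=\mathbb I\{A=a\}/P(A=a)-\mathbb I\{A=b\}/P(A=b)$. As in the original score, these are population group shares.

Suppose outcomes and nuisances are uniformly bounded and $e_r$ is bounded away from zero on $\mathcal F_\eta$. Then $f$ is bounded and pointwise Lipschitz in $\eta$. Marking true values by a superscript $0$ and conditioning on $(X,A)$ gives
$$
\mathbb E[f(\pi,\eta)-f(\pi,\eta_0)]
=\mathbb E\Big[m(A)\sum_r\pi_r\,(h_r-h_r^0)\,\frac{e_r-e_r^0}{e_r}\Big].
$$
Cauchy–Schwarz yields the remaining part of Assumption 1.

**The saddle-point oracle.** Let $\mathcal L$ be the empirical Lagrangian, with multipliers $\lambda\ge0$ and $\|\lambda\|_1\le B$, and let $J(Q)$ denote infeasibility. A $\nu_0$-approximate saddle point satisfies, for every $Q$,
$$
\hat V(\hat Q)-BJ(\hat Q)=\min_\lambda\mathcal L(\hat Q,\lambda)
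\ge\mathcal L(Q,\hat\lambda)-2\nu_0
\ge\hat V(Q)-BJ(Q)-2\nu_0.
$$
So the optimization part of Assumption 4 holds with $\nu=\max\{2\nu_0,\,(2M+2\nu_0)/B\}$.

### A.2. Examples for the remaining changes

Each example modifies the model of Section 4. We use exact optimization, $\epsilon_n=\Theta(n^{-1/2})$, a slack $0\le\gamma\le z/\sqrt n$ for fixed $z$, and a small fixed $\delta$. Nuisances are known unless stated otherwise. The entropy bound (6) below applies throughout.

**Strict feasibility.** Let take-up be $1/4+r/2$ under recommendation $r$ in both groups, and let $d=0$. Then $\Delta\equiv0$ and $V(q)=1/4+q/2$, so $q^\star=1$. The four coefficients of the affine functions $\sqrt n\hat\Delta_1$ and $\sqrt n\hat\Delta_2$ have a nondegenerate Gaussian limit. Hence, with probability bounded away from zero,
$$
\hat\Delta_1(0)<0<\hat\Delta_1(1/4),\qquad
\hat\Delta_2(1/4)<-z/\sqrt n,\qquad \hat\Delta_2(1/2)>0.
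$$
On this event $\hat q_1<1/4$, and $\hat q_1$ is feasible for (1). Every feasible point of (1) is below $1/2$, so the regret exceeds $1/4$.

**The restrictions (3).** Take $\theta=1/2$ and $d=1/8$. Let $Y(t)$ be Bernoulli with mean $1/2-t/\sqrt n$, independently of group, recommendation and take-up. Then $V$ has slope $-1/(4\sqrt n)$, so $q^\star=0$.

By the Lindeberg central limit theorem, both empirical value slopes are positive with probability bounded away from zero. On this event, apart from a set of vanishing probability, $\hat\Delta_1(\hat q_1)=d$ and so $\hat I_1=\{1\}$. The largest $q$ allowed by the disparity constraints in (1) is $\hat q_1+O_p(n^{-1/2})$. It satisfies the value constraint because the empirical value slope is $O_p(n^{-1/2})$. Thus $\hat q_2=1/4+o_p(1)$, and its regret is of order $n^{-1/2}$ at any nonnegative target. But (3) would confine the slice to $[0,2\tilde\epsilon]$, giving $\mathcal E_0=O(\log n/n)$.

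**The floor.** Take $\theta=1/2$, the nonbinding target $d=2$, and $Y(t)=1/2+tn^{-7/4}$. Use $\hat\mu_t=\mu_t+1/n$, so that $\chi=1/n$. The slope of $\hat V_2$ is
$$
-\frac2n\,\mathbb E_2[2R-1]+O(n^{-7/4}),
$$
which is negative with probability tending to $1/2$. With probability tending to one, every $q$ satisfies (1). When both events occur, $\hat q_2=0$ and the regret is $n^{-7/4}/4$. However, $\bar\sigma_0=O(n^{-7/4})$, so $\varphi_0(\bar\sigma_0)+\chi^2=O(n^{-2})$.

## B. Proofs

### B.1. Preliminaries: standard inequalities

Let $\mathbb E_n$ be the mean over $n\ge2$ i.i.d. observations $O_i$. Let $O_i'$ be independent copies and $\varepsilon_i$ independent random signs. Let $\mathcal G$ be a class with $|g|\le B$ and $\operatorname{Var}g\le s^2$. In this subsection $C$ is universal.

**(F1) Symmetrization and contraction** (Ledoux and Talagrand 1991).
$$
\begin{aligned}
\mathbb E\sup_g|(\mathbb E_n-\mathbb E)g|&\le\mathbb E\sup_g\Big|\frac1n\sum_i\varepsilon_i\big(g(O_i)-g(O_i')\big)\Big|,\\
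\mathbb E\sup_g|(\mathbb E_n-\mathbb E)g^2|&\le8B\,\mathbb E\sup_g\Big|\frac1n\sum_i\varepsilon_ig(O_i)\Big|.
\end{aligned}
$$

**(F2) Dudley's bound, truncated form** (see Srebro et al. 2010). Equip $\mathbb R^n$ with the norm $(n^{-1}\sum_ix_i^2)^{1/2}$. If $U$ lies in the ball of radius $\hat s$ about zero and has covering numbers $N(v)$, then
$$
\mathbb E\sup_{x\in U}\Big|\frac1n\sum_i\varepsilon_ix_i\Big|
\le C\Big(\frac{\hat s}{\sqrt n}+\int_0^{\hat s}\min\big\{1,\sqrt{\log N(v)/n}\big\}\,dv\Big).
$$

**(F3) Talagrand's inequality** (Bousquet 2002). With probability at least $1-e^{-L}$,
$$
\sup_g|(\mathbb E_n-\mathbb E)g|\le2\,\mathbb E\sup_g|(\mathbb E_n-\mathbb E)g|+s\sqrt{2L/n}+CBL/n.
$$

**(F4) A single function.** Let $g$ have standard deviation $\sigma$. Bernstein's inequality (Boucheron et al. 2013) gives $|(\mathbb E_n-\mathbb E)g|\le\sigma\sqrt{2L/n}+CBL/n$ with probability at least $1-2e^{-L}$. The sample standard deviation of $g$ is at least $\sigma-CB\sqrt{L/n}$ with probability at least $1-e^{-L}$ (Maurer and Pontil 2009, Theorem 10).

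### B.2. A concentration lemma

**Lemma 1.** Let $\mathcal G$ be a subset of a translate of $\mathcal F$, with $|g|\le2M$ and $\operatorname{Var}g\le s^2$ for all $g\in\mathcal G$. Put $\varphi(x)=\kappa(x,\mathcal F)+x\sqrt{L/n}$, and suppose $s>0$ and $\varphi(s)\le s^2$. With probability at least $1-2e^{-L}$,
$$
\sup_{g\in\mathcal G}|(\mathbb E_n-\mathbb E)g|\le C\varphi(s),\qquad
\sup_{g\in\mathcal G}\mathbb E_n(g-\mathbb Eg)^2\le Cs^2,
$$
where $C$ depends only on $M$.

The proof is in Appendix B.6. The second bound is needed only for the last part of Corollary 1.

### B.3. Proof of Proposition 1

*Part 1.* On each of the eight cells of $(A,R,T)$, every score is affine in $Y\in[0,1]$ with bounded coefficients. The score classes and their convex hulls are therefore bounded sets of fixed dimension, so
$$
\kappa(s,\operatorname{conv}\mathcal F_k)=O\Big(s\sqrt{\log(e+1/s)/n}\Big),\qquad \rho_k^2=O(\log n/n). \tag{6}
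$$
The first bound also holds for $\mathcal F_k$, so $\epsilon_n=\Theta(n^{-1/2})$. Hoeffding's inequality for the cell frequencies gives $\chi^2=O(1/n)$, and thus $\tilde\epsilon=O(n^{-1/2})$.

The slice lies in $\{q:d-2\tilde\epsilon\le\theta q\le d+\tilde\epsilon\}$, an interval of length at most $12\tilde\epsilon$. Scores are affine in $q$ with bounded slope, so $\bar\sigma_k=O(n^{-1/2})$. Substituting in (6) proves the claim.

*Part 2.* Condition on any external randomization, and let $p_\theta(x)$ be the probability of a sample $x$. One observation has Fisher information $1/\{4(1/4+\theta)(3/4-\theta)\}\le4/3$. Cauchy–Schwarz therefore gives $\sum_x|\partial_\theta p_\theta(x)|\le\sqrt{8n/3}$, and
$$
\sum_x\sup_\theta p_\theta(x)\le\sum_xp_{1/4}(x)+\int_{1/4}^{1/2}\sum_x|\partial_\theta p_\theta(x)|\,d\theta\le2\sqrt n.
$$

The event in the proposition implies $|\theta\hat q_n(x)-1/8|\le2t_n$. Once $t_n\le1/32$, this forces $\hat q_n(x)\ge1/8$. For each $x$, it therefore holds on a set of $\theta$ of length at most $32t_n$. Consequently
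$$
\int_{1/4}^{1/2}P_\theta\big(|\theta\hat q_n-1/8|\le2t_n\big)\,d\theta
\le32t_n\sum_x\sup_\theta p_\theta(x)\le64t_n\sqrt n\to0.
$$
Average over the randomization and apply Fatou's lemma. ∎

### B.4. Proof of Theorem 1

For $t\in[0,1]$, write $Q^{(t)}=(1-t)Q+tQ^\circ$. Passing from $Q$ to $Q^{(t)}$ changes every score by at most $2Mt$ pointwise.

**Step 1: Concentration.** Work on the event of Assumption 2. For $j=1,2$ and $k=0,\dots,K$, define the level errors
$$
\xi_{jk}=(\mathbb E_j-\mathbb E)f_k(Q^\star,\eta_0).
$$

First apply Lemma 1 with $\mathcal G=\mathcal F=\mathcal F_k$ and $s=5M$. Its condition holds because $L\le n$ gives $\varphi(s)\le5s\le s^2$. Concavity gives $\varphi(s)\le5M\bar\epsilon_n$. Averaging over $\pi\sim Q$ and adding the bias $M\chi^2$, we obtain
$$
|\hat\Delta_{jk}(Q)-\Delta_k(Q)|\le\omega\ \text{ for all }Q,\qquad |\xi_{jk}|\le\omega,\qquad \omega:=C_1(\bar\epsilon_n+\chi^2), \tag{7}
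$$
where $C_1=C_1(M)$. Take $C_0\ge4M(4C_1+1)$ and fix the deterministic quantities
$$
w=2\omega+\beta\epsilon_n/C_0,\qquad \tilde\epsilon=\epsilon_n+4Mw/\beta.
$$
Assumption 4 gives $w\ge2\omega+\|\gamma\|_\infty+\nu$ and $\tilde\epsilon\le C(\epsilon_n+\chi^2)$. It suffices to use this radius, since enlarging $\tilde\epsilon$ only enlarges $\mathcal E_k$.

Next consider
$$
\mathcal G_k=\{f_k(Q,\eta)-f_k(Q^\star,\eta_0):Q\in\mathcal S,\ \eta\in\mathcal N\}.
$$
On every sample this class lies in the closure of a translate of $\operatorname{conv}\mathcal F_k$, and taking closures does not affect the entropy integral. Its standard deviations are at most $s_k:=\bar\sigma_k+M\chi+\rho_k$. Since $s_k\ge\rho_k$, Lemma 1 applies, and
$$
\varphi_k(s_k)\le\varphi_k(\bar\sigma_k)+(M\chi+\rho_k)^2\le C\mathcal E_k. \tag{8}
$$
Now decompose
$$
\hat\Delta_{jk}(Q)-\Delta_k(Q)-\xi_{jk}
=(\mathbb E_j-\mathbb E)\big[f_k(Q,\hat\eta_j)-f_k(Q^\star,\eta_0)\big]
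+\mathbb E\big[f_k(Q,\hat\eta_j)-f_k(Q,\eta_0)\big],
$$
where $\mathbb E$ integrates over a fresh observation. For $Q\in\mathcal S$, the first term is at most $C\mathcal E_k$ in absolute value and the second is at most $M\chi^2$. Together with (7), this gives
$$
|\hat\Delta_{jk}(Q)-\Delta_k(Q)-\xi_{jk}|\le u_k:=\min\{C\mathcal E_k,\,2\omega\}\qquad(Q\in\mathcal S). \tag{9}
$$

Finally, impose both parts of (F4) for $f_k(Q^\star,\eta_0)$. In particular, $|\xi_{jk}|\le\ell_k+C\mathcal E_k$. The total failure probability is at most $\delta/2+14(K+1)e^{-L}=\delta$. The rest of the proof is deterministic.

**Step 2: Both outputs lie in $\mathcal S$.** If $\omega>\beta$, then $\tilde\epsilon\ge2M$ and $\mathcal S$ contains every policy. Otherwise, (7) shows that $(Q^\star)^{(\omega/\beta)}$ is feasible in the first stage. Hence
$$
V(\hat Q_1)\ge V(Q^\star)-2M\omega/\beta-2\omega-\nu\ge V(Q^\star)-2Mw/\beta,\qquad
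\Delta(\hat Q_1)\le d+\omega+\nu.
$$
It follows that $\hat Q_1$ has infeasibility at most $w$ in (1), so $\hat Q_2$ has infeasibility at most $w+\nu$. By (7),
$$
V(\hat Q_2)\ge V(\hat Q_1)-\epsilon_n-2w,\qquad \Delta(\hat Q_2)\le d+2w.
$$
Thus $\hat Q_1,\hat Q_2\in\mathcal S$.

If $\chi^2>\beta\epsilon_n/C_0$, then $\tilde\epsilon+\|\gamma\|_\infty\le C\chi^2$, and the theorem follows with $d^\dagger=\hat d$.

Otherwise $w\le\beta\epsilon_n/(4M)$, and in particular $\omega\le\beta$. Take $t=\epsilon_n/(2M)$. The policy $\hat Q_1^{(t)}$ satisfies the last two groups of constraints in (1), and
$$
\hat\Delta_2(\hat Q_1^{(t)})\le d+2\omega+\nu-t\beta\le\hat d.
$$
So (1) is feasible, and $\hat Q_2$ satisfies each of its constraints to within $\nu$.

**Step 3: Shift the target.** Collect the disparity constraints in (1) as $\hat\Delta_2(Q)\le c$. Thus $c_k=\hat d_k$ for $k\notin\hat I_1$, and $c_k=\min\{\hat d_k,\hat\Delta_{2k}(\hat Q_1)+\epsilon_n\}$ for $k\in\hat I_1$. Define
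$$
d_k^\dagger=c_k-\xi_{2k}-u_k.
$$

*Size of the shift.* For $k\in\hat I_1$, applying (9) at $\hat Q_1$ on both samples gives
$$
\hat\Delta_{2k}(\hat Q_1)+\epsilon_n-\xi_{2k}
\ge\hat\Delta_{1k}(\hat Q_1)+\epsilon_n-\xi_{1k}-2u_k
\ge\hat d_k-\xi_{1k}-2u_k.
$$
Therefore, for every $k\in[K]$,
$$
\hat d_k-\max_j|\xi_{jk}|-3u_k\le d_k^\dagger\le\hat d_k+|\xi_{2k}|.
$$
This proves (5). It also gives $d-\beta\le d^\dagger\le d+\omega$, because $\|\gamma\|_\infty+7\omega\le4w\le\beta$.

*Violation.* By (9),
$$
\Delta_k(\hat Q_2)\le c_k+\nu-\xi_{2k}+u_k=d_k^\dagger+2u_k+\nu.
$$

*Regret.* Take any $Q$ with $\Delta(Q)\le d^\dagger$ and $V(Q)>V(\hat Q_2)$. Then $Q\in\mathcal S$, so (9) gives $\hat\Delta_2(Q)\le c$. If $Q$ also satisfies the value constraint in (1), it is feasible, and $\hat V_2(Q)\le\hat V_2(\hat Q_2)+\nu$. If it does not, the same inequality holds, because
$$
\hat V_2(Q)<\hat V_2(\hat Q_1)-\epsilon_n\le\hat V_2(\hat Q_2)+\nu.
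$$
Apply (9) with $k=0$ to $Q$ and $\hat Q_2$. The common error $\xi_{20}$ cancels, leaving $V(Q)-V(\hat Q_2)\le2u_0+\nu$. This proves (4). ∎

### B.5. Proof of Corollary 1

Let $t=\max_k(d_k-d_k^\dagger)_+/\beta\le1$. The policy $(Q^\star)^{(t)}$ meets the target $d^\dagger$, so $V^\star(d^\dagger)\ge V(Q^\star)-2Mt$. Both displayed bounds now follow from (4) and (5).

For the first special case, $\Delta(Q^\circ)\le d-\beta\le d^\dagger$, so $V^\star(d^\dagger)\ge V(Q^\circ)=V(Q^\star)$.

For the second, $f_k(\hat Q_1,\hat\eta_1)-f_k(Q^\star,\eta_0)$ belongs to $\mathcal G_k$. Its sample standard deviation is at most $Cs_k$ by Lemma 1. Sample standard deviation is a seminorm and $s_k\ge\sqrt{L/n}$, so (F4) gives $\hat\sigma_k\ge\sigma_k^\star-Cs_k$. By (8),
$$
\ell_k-\gamma_k\le(\sigma_k^\star-\hat\sigma_k)\sqrt{2L/n}\le Cs_k\sqrt{L/n}\le C\mathcal E_k.\qquad∎
$$

### B.6. Proof of Lemma 1

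Put $\tilde g_i=g(O_i)-g(O_i')$, so that $|\tilde g_i|\le4M$ and $\mathbb E\tilde g_i^2\le2s^2$. Define
$$
Z=\mathbb E\sup_g\Big|\frac1n\sum_i\varepsilon_i\tilde g_i\Big|,\qquad
\hat s^2=\sup_g\frac1n\sum_i\tilde g_i^2.
$$
By (F1), $\mathbb E\sup_g|(\mathbb E_n-\mathbb E)g|\le Z$ and $\mathbb E\hat s^2\le2s^2+CZ$.

Pairing $v$-covers on the two samples gives a $2v$-cover of the vectors $(\tilde g_i)_i$ with log-cardinality at most $2H(v,\mathcal F)$. Hence (F2), Jensen's inequality and the concavity bound $\varphi(x)\le\varphi(s)\max\{1,x/s\}$ give
$$
Z\le C\,\mathbb E\varphi(\hat s)
\le C\varphi\big(\sqrt{2s^2+CZ}\big)
\le C\varphi(s)\big(1+\sqrt Z/s\big)
\le C\varphi(s)+C\sqrt{\varphi(s)Z}.
$$
The last step uses $\varphi(s)\le s^2$. Solving for $Z$ yields $Z\le C\varphi(s)$, and so $\mathbb E\hat s^2\le Cs^2$. The condition $\varphi(s)\le s^2$ also implies $\sqrt{L/n}\le s$, whence $L/n\le\varphi(s)$. The first claim now follows from (F3).

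For the second claim, Jensen's inequality over the independent copies gives
$$
\mathbb E\sup_g\mathbb E_n(g-\mathbb Eg)^2\le\mathbb E\hat s^2\le Cs^2.
$$
The functions $(g-\mathbb Eg)^2$ are bounded by $16M^2$, with means at most $s^2$ and variances at most $16M^2s^2$. Their expected uniform deviation is therefore at most $Cs^2$. Applying (F3) to them and using $\sqrt{L/n}\le s$ completes the proof. ∎
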